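\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sg}{\bar{\sigma}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inp}[2]{\langle#1,#2\rangle}
\newcommand{\defeq}{\vcentcolon=}

\begin{document}

\title{Gaussian Bounds for Spherical Means of Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that unit vectors $u_j$ and weights $c_j>0$ decompose the identity of $\R^n$, where $n\geq3$, and let $\mu$ be the standard Gaussian measure. We show that for nonnegative $f_j$, the mean of $\prod_j f_j(\inp{x}{u_j})^{c_j}$ over $S^{n-1}(\sqrt n)$ is at most an absolute constant times $\prod_j\norm{f_j}_{L^p(\mu)}^{c_j}$ whenever $p\geq1+C(\log n)/n$. The known spherical Brascamp--Lieb inequality gives this for $p\geq2$. For each fixed $p>1$, the best constant tends to one as $n\to\infty$. For an orthonormal basis we remove the logarithm: the constant stays bounded at the critical exponent $(n+1)/(n-1)$. As a consequence, we obtain a criterion for the $S$-integrability of hyperfinite products on a hyperfinite-dimensional sphere.
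\end{abstract}

\maketitle

\section{Introduction}

A few coordinates of a random point on a high-dimensional sphere behave like independent Gaussian variables. This principle is usually named after Poincar\'e, and it has its roots in the kinetic theory of gases (see Appendix \ref{appendix}). Write $S_n$ for the sphere $S^{n-1}(\sqrt n)$ and $\sg_n$ for its uniform probability measure. Write $\mu$ for the standard Gaussian measure, in whichever dimension is needed. In his nonstandard treatment of Poincar\'e's limit, Alam passed from bounded to unbounded functions by means of the following inequality.

\begin{theorem}[Alam, \cite{Alam}]\label{Alam}
Let $k\in\mathbb N$, $p>1$ and $\frac1p+\frac1q=1$. There is a constant $C_{p,k}$ such that
\[
\int_{S_n}\abs{f(x_1,\dots,x_k)}\,d\sg_n\leq C_{p,k}\norm f_{L^p(\mu)}
\quad\text{for all } f\in L^p(\R^k,\mu)\text{ and }n>4(k+2)q.
\]
Any constant larger than $1$ works for all sufficiently large $n$.
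\end{theorem}

The function here sees only $k$ of the $n$ directions. We ask whether the same bound holds for a product of many such functions which together see every direction, with one constant for the whole product. We also ask how close to $1$ the exponent can then be.

For a single function one may even take $p=1$, by the density bound of Diaconis--Freedman \cite{DF}. No such argument is available for products, because $\sg_n$ is singular with respect to the Gaussian measure on $\R^n$.

We allow the directions to be nonorthogonal. By a \emph{frame} in $\R^n$ we mean finitely many unit vectors $u_j$ with weights $c_j>0$ such that
\[
\sum_j c_j\,u_j\otimes u_j=\mathrm{Id}.
\]
Taking traces gives $\sum_jc_j=n$. Once a frame is fixed, we write $x_j\defeq\inp{x}{u_j}$ for any vector $x$. For $1\leq p<\infty$, let $B_n(p)$ be the least constant such that
\begin{equation}\label{main inequality}
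\int_{S_n}\prod_j f_j(x_j)^{c_j}\,d\sg_n\leq B_n(p)\prod_j\norm{f_j}_{L^p(\mu)}^{c_j}
\end{equation}
for all frames and all nonnegative $f_j\in L^p(\R,\mu)$. It is at least $1$ and is nonincreasing in $p$. If $\sg_n$ is replaced by the Gaussian measure on $\R^n$, then \eqref{main inequality} holds with $p=1$ and constant $1$. This is Ball's geometric form \cite{Ball} of the Brascamp--Lieb inequality \cite{BL}.

On the sphere, the closest result is due to Carlen--Lieb--Loss \cite{CLL} for an orthonormal basis and to Barthe--Cordero-Erausquin--Maurey \cite{BCM} for frames (see also \cite{BCLM}). They prove \eqref{main inequality} with $p=2$ and constant $1$, the norms being taken with respect to the one-dimensional marginal of $\sg_n$. That marginal is at most $(1+C/n)\mu$, so their result shows that $B_n(2)$ is bounded for $n\geq3$. With their norms the exponent $2$ cannot be lowered in any dimension, and this is interpreted in \cite{CLL} as a departure from the equivalence of ensembles that persists as $n\to\infty$. In the dual entropy inequality for coordinates, a coefficient close to $1$ is known in the limit per particle for symmetric laws \cite{CCLLV}, and under additional hypotheses such as moment and Fisher information bounds \cite{Einav}.

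With Gaussian norms the obstruction at $2$ disappears, for every frame and without any regularity assumption on the functions.

\subsection{Summary and motivation of the results}
Throughout, $n\geq3$, and $C$ denotes an absolute constant that may change from one occurrence to the next.

\begin{theorem}\label{frames}
The constants in \eqref{main inequality} satisfy the following.
\begin{enumerate}[(i)]
\item\label{free} $B_n(p)\leq C$ if $p\geq1+C\frac{\log n}{n}$.
\item\label{root} $B_n(p)\leq C\sqrt n$ if $p\geq\frac{n+3}{n-1}$, while $B_n(p)=\infty$ if $p<\frac{n+1}{n-1}$.
\item\label{limit} $\lim_{n\to\infty}B_n(p)=1$ for each fixed $p>1$.
\end{enumerate}
\end{theorem}

For example, let $A_j\subseteq\R$ be arbitrary Borel sets with $\prod_j\mu(A_j)^{c_j}=e^{-t}$, where $t\leq n/\log n$. Then \ref{free} gives
\[
\sg_n\{x: x_j\in A_j\text{ for all }j\}\leq Ce^{-t},
\]
whereas the exponent $2$ gives $Ce^{-t/2}$. In terms of relative entropy (see Lemma \ref{duality}), \ref{free} says that every random point $X$ of $S_n$ satisfies
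\[
\sum_jc_jD(X_j\|\mu)\leq\Big(1+C\frac{\log n}{n}\Big)D(X\|\sg_n)+C .
\]

We do not know whether the logarithm in \ref{free} can be removed for general frames. For orthogonal directions it can, and there the exact exponent is reached. We state this for blocks of $k$ coordinates, as in Theorem \ref{Alam}. Let $\chi_d$ denote the chi-squared density with $d$ degrees of freedom.

\begin{theorem}\label{blocks}
Let $n=km\geq3$ with $m\geq2$, write $x=(x^{(1)},\dots,x^{(m)})\in(\R^k)^m$, and put $p_*\defeq1+\frac{\max\{k,2\}}{n-k}$. If $p\geq p_*$, then all nonnegative $f_j\in L^p(\R^k,\mu)$ satisfy
\begin{equation}\label{block inequality}
\int_{S_n}\prod_{j=1}^mf_j(x^{(j)})\,d\sg_n\leq C\prod_{j=1}^m\norm{f_j}_{L^p(\mu)}.
\end{equation}
If $p<p_*$, no finite constant works. For $k\geq2$ and $p=p_*$, the best constant is
\begin{equation}\label{best constant}
\Big(\frac m{m-1}\Big)^{\frac{m-1}2}\frac{\chi_k(k)}{\sqrt m\,\chi_n(n)}<\sqrt e .
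\end{equation}
\end{theorem}

For $k\geq2$ the condition $p\geq p_*$ reads $n\geq kq$. So a restriction of the kind appearing in Theorem \ref{Alam} becomes necessary for products. This case is a short deduction from the sharp Hausdorff--Young inequality. For $k=1$ and fixed $n$, the exponent $\frac{n+1}{n-1}$ and its necessity are due to Oberlin \cite{Oberlin}, and finiteness at the endpoint is due to Bak--Shim \cite{BS} (see also \cite{SS}). What is new in that case is that the constant does not depend on $n$.

The idea behind Theorem \ref{frames} is to observe $X$ through Gaussian noise of variance $1/n$. Given the observation, we transport the sphere and thicken its image along the original normals. This loses $\frac12\log n$ in entropy. The observation itself lies in a thin shell, so Ball's inequality is not tight for it, and we show that its deficit repays the loss. The Jacobian of the transport can degenerate. We control it by noting that the normals of the hyperplanes spanned by a frame form another frame.

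\subsection{Structure of the paper}
Section \ref{background} collects the background. Section \ref{coordinates} proves Theorem \ref{blocks} by Fourier analysis. Section \ref{noise} contains the two entropy estimates just described. In Section \ref{conclusion} we deduce Theorem \ref{frames} and apply it to hyperfinite-dimensional spheres. Nonstandard analysis is used only in that application.

\section{A short course in the required tools}\label{background}

\subsection{Basic entropy}
We refer to Cover--Thomas \cite{CT} for the standard facts below. We write $h$ for differential entropy, $h(\cdot\mid\cdot)$ for its conditional version, and $D(Y\|\lambda)$ for the relative entropy of the law of $Y$ with respect to a probability measure $\lambda$. For a random point of $S_n$, the symbol $h_S$ denotes entropy with respect to unnormalized surface area. Gibbs' variational principle states that
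\begin{equation}\label{Gibbs}
\E\psi(Y)\leq D(Y\|\lambda)+\log\int e^\psi d\lambda,
\end{equation}
and that $D(Y\|\lambda)$ is the least number for which this holds for all bounded $\psi$. Since $e^\psi-1\leq\psi e^\psi$, it follows that
\begin{equation}\label{Gibbs positive}
\E\psi(Y)\leq D(Y\|\lambda)+\int\psi e^\psi d\lambda\quad\text{for }\psi\geq0.
\end{equation}
If $Y$ takes values in $\R^d$ and has finite entropy and second moment, then
\begin{equation}\label{max entropy}
D(Y\|\mu)=\tfrac d2\log2\pi+\tfrac12\E\abs Y^2-h(Y)\geq0 .
\end{equation}

\begin{theorem}[Ball \cite{Ball}; Carlen--Cordero-Erausquin \cite{CC}]\label{Ball}
For every frame in $\R^n$ and every random vector $Y$ with finite entropy and second moment, we have $h(Y)\leq\sum_jc_jh(Y_j)$. Equivalently, $\sum_jc_jD(Y_j\|\mu)\leq D(Y\|\mu)$.
\end{theorem}

If $X$ is bounded, $Z$ is an independent standard Gaussian vector and $W=X+\sqrt sZ$, then de Bruijn's identity takes the form
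\begin{equation}\label{de Bruijn}
2s\frac d{ds}h(W)=\E\big\lvert\E[Z\mid W]\big\rvert^2\qquad(s>0).
\end{equation}

\subsection{Two classical formulas}
Let $\vartheta(z)\defeq\log\Gamma(z)-(z-\frac12)\log z+z-\frac12\log2\pi$ be the remainder in Stirling's formula. It is positive and decreasing on $(0,\infty)$. If $\abs{S_n}$ denotes the area of $S_n$, then
\begin{equation}\label{Stirling}
\chi_d(d)=\frac{e^{-\vartheta(d/2)}}{\sqrt{4\pi d}},\qquad
\chi_n(n)=\frac{\abs{S_n}}{2\sqrt n}(2\pi e)^{-n/2}.
\end{equation}

Put $\hat v(\tau)\defeq\int_\R v(y)e^{2\pi i\tau y}dy$. Beckner's sharp Hausdorff--Young inequality \cite{Beckner} states that, for $2\leq s<\infty$ and $\frac1s+\frac1t=1$,
\begin{equation}\label{Beckner}
\norm{\hat v}_s^s\leq\Big(\frac{t^{s-1}}s\Big)^{1/2}\norm v_t^s,
\end{equation}
with equality for Gaussian functions. The constant is at most $\min\{1,\sqrt{e/s}\}$. Norms without a named measure refer to Lebesgue measure.

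\subsection{Passing from integrals to entropies}
Every nonnegative function in $L^p(\mu)$ is a limit, in norm and almost everywhere, of bounded continuous functions with positive infimum. The marginals of $\sg_n$ are absolutely continuous. By Fatou's lemma, it is therefore enough to test \eqref{main inequality} on such functions.

Call a random point $X$ of $S_n$ \emph{regular} if it has a continuous positive density. Given a frame and a random point $X$, we abbreviate
\[
D\defeq D(X\|\sg_n),\qquad D_j\defeq D(X_j\|\mu),\qquad\Sigma\defeq\sum_jc_jD_j .
\]
The following duality is standard (see \cite{CC}).

\begin{lemma}\label{duality}
If $\Sigma\leq p(D+b)$ for all frames and all regular $X$, then $B_n(p)\leq e^b$. Conversely, $\Sigma\leq p(D+\log B_n(p))$ for all frames and all $X$.
\end{lemma}

\begin{proof}
Take test functions as above with $\norm{f_j}_{L^p(\mu)}=1$, and put $G\defeq\prod_jf_j(x_j)^{c_j}$. Applying \eqref{Gibbs} to $p\log f_j$ gives
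\begin{equation}\label{log G}
\E\log G(X)\leq\Sigma/p .
\end{equation}
If $X$ has density proportional to $G$, then $\log\int G\,d\sg_n=\E\log G(X)-D\leq b$.

Conversely, let $\psi_j$ be bounded with $\int e^{\psi_j}d\mu=1$. Then \eqref{Gibbs} and \eqref{main inequality} give $\frac1p\sum_jc_j\E\psi_j(X_j)\leq D+\log B_n(p)$. Take the supremum over the $\psi_j$.
\end{proof}

\section{A Fourier-analytic proof for orthogonal directions}\label{coordinates}

We prove Theorem \ref{blocks} in this section. For the upper bound it suffices to take $p=p_*$.

\subsection{When each block has at least two coordinates}

\begin{proof}[Proof of Theorem \ref{blocks} for $k\geq2$]
Here $p=m/(m-1)$. Averaging $f_j$ over $O(k)$ preserves the left side of \eqref{block inequality} and does not increase the right side. So we may assume that $f_j(y)=g_j(\abs y^2)$.

Put $v_j\defeq g_j\chi_k^{1/p}$ on $(0,\infty)$ and $v_j\defeq0$ elsewhere, so that $\norm{v_j}_p=\norm{f_j}_{L^p(\mu)}$. Under $\sg_n$, the numbers $\abs{x^{(j)}}^2$ are distributed as independent chi-squared variables conditioned to have sum $n$. Hence the left side of \eqref{block inequality} equals
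\begin{equation}\label{convolution}
\frac1{\chi_n(n)}\big(v_1\chi_k^{1/m}*\dots*v_m\chi_k^{1/m}\big)(n).
\end{equation}
Since $k\geq2$, the density $\chi_k$ is log-concave. Thus $\prod_j\chi_k(y_j)^{1/m}\leq\chi_k(k)$ whenever $\sum_jy_j=n$. Fourier inversion, H\"older's inequality and \eqref{Beckner} with $s=m$ give
\[
(v_1*\dots*v_m)(n)\leq\prod_j\norm{\hat v_j}_m\leq\Big(\frac{p^{m-1}}m\Big)^{1/2}\prod_j\norm{v_j}_p .
\]
This proves \eqref{block inequality} with the constant \eqref{best constant}, which is less than $\sqrt e$ by \eqref{Stirling}.

The last display is an equality when every $v_j$ is the Gaussian $e^{-(y-k)^2/\epsilon^2}$. Restrict these Gaussians to $(0,\infty)$ and let $\epsilon\to0$. The convolution in \eqref{convolution} then concentrates at $y_1=\dots=y_m=k$, which shows that the constant is best possible.

Finally, let each $f_j$ be the indicator of $\{y:k-\epsilon<\abs y^2<k+\epsilon\}$. For any $p$, the two sides of \eqref{block inequality} have orders $\epsilon^{m-1}$ and $\epsilon^{m/p}$ as $\epsilon\to0$. So $p\geq p_*$ is necessary.
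\end{proof}

\subsection{A useful inequality for quadratic phases}
The density $\chi_1$ is not log-concave, so single coordinates need another argument. For $g\geq0$ on $\R$, let $\tilde g$ be the density of the image of $g(x)\,dx$ under $x\mapsto x^2$. Thus $\tilde g(y)=(g(\sqrt y)+g(-\sqrt y))/(2\sqrt y)$ for $y>0$. Its Fourier transform is
\[
\mathcal Eg(\tau)\defeq\int_\R g(x)e^{2\pi i\tau x^2}dx,
\]
and convexity gives
\begin{equation}\label{pushforward}
\norm{\tilde g}_t^t\leq\int_\R g(x)^t\abs x^{1-t}dx\qquad(t\geq1).
\end{equation}

For each fixed $r$, the next lemma is a case of Pitt's inequality. What we need is its dependence on $r$.

\begin{lemma}\label{Pitt}
Let $r\geq4$ and $\frac1p+\frac2r=1$. Every bounded, compactly supported, measurable $g\geq0$ satisfies
\[
\norm{\mathcal Eg}_r^r\leq\frac C{\sqrt r}\norm g_p^r .
\]
\end{lemma}

\begin{proof}
Put $s\defeq3r/4\geq3$, $t\defeq s/(s-1)$ and $b\defeq5/\sqrt r$. If a set $A$ has measure $2a>0$, then $\int_A\abs x^{1-t}dx\leq2a^{2-t}/(2-t)$. We have $(2-t)(s-1)=s-2$ and $(2-t)^{-(s-1)}\leq4$. So \eqref{Beckner} and \eqref{pushforward} yield
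\[
\norm{\mathcal E\one_A}_s^s\leq4\sqrt{e/s}\;2^{s-1}a^{s-2}\leq(2a)^s\,\frac b{a^2}.
\]
Also $\abs{\mathcal E\one_A}\leq2a$. Hence the nonincreasing rearrangement of $\abs{\mathcal E\one_A}$, evaluated at $\tau>0$, is at most
\begin{equation}\label{rearranged}
2a\,\kappa(a^2\tau)\leq2\int_0^a\kappa(x^2\tau)\,dx,\qquad\text{where }\kappa(y)\defeq\min\{1,(b/y)^{1/s}\}.
\end{equation}

Write $g=\int_0^\infty\one_{\{g>\lambda\}}d\lambda$, and let $g^\#$ be the symmetric decreasing rearrangement of $g$. Pair $\mathcal Eg$ with an arbitrary function of norm one in the dual of $L^r$. Apply the Hardy--Littlewood rearrangement inequality and \eqref{rearranged} to each level set, and integrate in $\lambda$. The result is
\[
\norm{\mathcal Eg}_r\leq\norm J_{L^r(0,\infty)},\qquad\text{where }J(\tau)\defeq2\int_0^\infty g^\#(x)\kappa(x^2\tau)\,dx .
\]
Set $\Psi(y)\defeq y^{1/(2p)}g^\#(\sqrt y)$ and $K(y)\defeq y^{1/r}\kappa(y)$. Then
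\[
\tau^{1/r}J(\tau)=\int_0^\infty\Psi(y)K(y\tau)\frac{dy}y,\qquad\norm\Psi_{L^p(dy/y)}=\norm g_p .
\]
As $1+\frac1r=\frac1p+\frac3r$, Young's inequality on the multiplicative group $(0,\infty)$ bounds $\norm J_r^r$ by $\norm g_p^r$ times
\[
\norm K_{L^{r/3}(dy/y)}^r=\Big(\int_0^\infty y^{1/3}\min\{1,(b/y)^{4/9}\}\frac{dy}y\Big)^3=12^3\,b.\qedhere
\]
\end{proof}

\subsection{Single coordinates at the critical exponent}

\begin{proof}[Proof of Theorem \ref{blocks} for $k=1$]
Now $p=\frac{n+1}{n-1}$, with conjugate exponent $q=\frac{n+1}2\geq2$. Let $\varphi$ be the standard Gaussian density. Put $g_j\defeq f_j\varphi^{1/p}$, so that $\norm{g_j}_p=\norm{f_j}_{L^p(\mu)}$, and define
\[
M(g_1,\dots,g_n)\defeq\frac{\abs{S_n}}{2\sqrt n}\int_{S_n}\prod_jg_j(x_j)\,d\sg_n .
\]
On $S_n$ we have $\prod_j\varphi(x_j)=(2\pi e)^{-n/2}$. By \eqref{Stirling}, the left side of \eqref{block inequality} is therefore $(2\pi e)^{-n/(2q)}M/\chi_n(n)\leq C\sqrt n\,M$. It remains to prove that
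\begin{equation}\label{M bound}
M(g_1,\dots,g_n)\leq\frac C{\sqrt n}\prod_j\norm{g_j}_p .
\end{equation}

Suppose first that one function, say $g_1$, vanishes on $(-1,1)$. By Fatou's lemma we may assume that all the $g_j$ are smooth with compact support in $\R\setminus\{0\}$. Polar coordinates give $M=(\tilde g_1*\dots*\tilde g_n)(n)$. Since $\frac1q+\frac{n-1}{2q}=1$, we get
\[
M\leq\int_\R\prod_j\abs{\mathcal Eg_j(\tau)}\,d\tau\leq\norm{\mathcal Eg_1}_q\prod_{j\geq2}\norm{\mathcal Eg_j}_{2q}.
\]
By \eqref{Beckner} and \eqref{pushforward}, the first factor is at most $\norm{g_1}_p$. Lemma \ref{Pitt} with $r=2q=n+1$ bounds the remaining product by $(C/\sqrt{n+1})^{(n-1)/(n+1)}\prod_{j\geq2}\norm{g_j}_p$. This gives \eqref{M bound}.

In general, normalize so that $\norm{g_j}_p=1$, and put $\epsilon_j\defeq\int_{\abs x\geq1}g_j^p\,dx$. Every $x\in S_n$ has a first index $i$ with $\abs{x_i}\geq1$. Split the integral according to this index and use the case already proved. By H\"older's inequality,
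\[
M\leq\frac C{\sqrt n}\sum_{i=1}^n\Big(\epsilon_i\prod_{j<i}(1-\epsilon_j)\Big)^{1/p}\leq\frac C{\sqrt n}\,n^{1/q},
\]
because the numbers in parentheses have sum at most $1$. Since $n^{1/q}$ is bounded, \eqref{M bound} follows.

For necessity we use Oberlin's example. Let $f_2,\dots,f_n$ be the indicator of $[-\epsilon,\epsilon]$, and let $f_1$ be the indicator of $[\sqrt{n-(n-1)\epsilon^2},\sqrt n]$. For any $p$, the two sides of \eqref{block inequality} have orders $\epsilon^{n-1}$ and $\epsilon^{(n+1)/p}$ as $\epsilon\to0$.
\end{proof}

\section{On the entropy of a point observed through noise}\label{noise}

For a general frame the spherical integral is no longer a convolution, so we work with entropy instead. Fix a frame and a regular random point $X$ of $S_n$. Let $Z$ be an independent standard Gaussian vector. For $s>0$ put
\[
W=W(s)\defeq X+\sqrt sZ,\qquad\Delta(s)\defeq\sum_jc_jh(W_j)-h(W).
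\]
By Theorem \ref{Ball}, $\Delta(s)\geq0$. The symmetry of mutual information gives
\begin{align}
h_S(X)-h_S(X\mid W)&=h(W)-\tfrac n2\log(2\pi es),\nonumber\\
h(X_j)-h(X_j\mid W_j)&=h(W_j)-\tfrac12\log(2\pi es),\label{information}
\end{align}
and all of these entropies are finite. Moreover, $D=\log\abs{S_n}-h_S(X)$ and $\Sigma=\frac n2\log(2\pi e)-\sum_jc_jh(X_j)$. Using \eqref{Stirling}, we conclude that
\begin{equation}\label{splitting}
\Sigma-D\leq\Big[h_S(X\mid W)-\sum_jc_jh(X_j\mid W_j)\Big]-\Delta(s)+C.
\end{equation}
This is an entropic form of the Gaussian localization used for nonlinear Brascamp--Lieb inequalities in \cite{BBBCF}. We estimate the bracket and $\Delta(s)$ at $s=1/n$.

\subsection{The normals of a frame form a frame}
Let $I$ range over the sets of $n-1$ indices for which $(u_i)_{i\in I}$ is linearly independent. Choose a unit vector $w_I$ orthogonal to these vectors, and put
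\[
d_I\defeq\Big(\prod_{i\in I}c_i\Big)\det\big(\inp{u_i}{u_{i'}}\big)_{i,i'\in I}.
\]
For a symmetric matrix $A$, let $\det_{x^\perp}A$ denote the determinant of its compression to $x^\perp$. The next lemma adapts to hyperplanes the Cauchy--Binet argument of Ball \cite{Ball} and Barthe \cite{Barthe}.

\begin{lemma}\label{normals}
The vectors $w_I$ with the weights $d_I$ form a frame. If $a_j>0$ and $A=\sum_jc_ja_j\,u_j\otimes u_j$, then every $x\in S_n$ satisfies
\[
\det\nolimits_{x^\perp}A\geq\prod_ja_j^{c_j(1-1/n)}\prod_I\abs{\inp x{w_I}}^{2d_I/n}.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be a unit vector. Orthogonal projection from $w_I^\perp$ to $\nu^\perp$ multiplies volumes by $\abs{\inp\nu{w_I}}$. So the Cauchy--Binet formula gives
\begin{equation}\label{Cauchy Binet}
\det\nolimits_{\nu^\perp}A=\sum_Id_I\inp\nu{w_I}^2\prod_{i\in I}a_i .
\end{equation}
When all the $a_j$ equal $1$, the left side is $1$ for every $\nu$. This proves the first claim, and hence $\sum_Id_I=n$.

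Differentiating \eqref{Cauchy Binet} in $a_j$ at the same point gives
\[
c_j(1-\inp\nu{u_j}^2)=\sum_{I\ni j}d_I\inp\nu{w_I}^2.
\]
Summing over $\nu$ in an orthonormal basis, we find that $\sum_{I\ni j}d_I=(n-1)c_j$. Now take $\nu=x/\sqrt n$ in \eqref{Cauchy Binet}, and apply the arithmetic-geometric mean inequality with the weights $d_I/n$.
\end{proof}

The last product in the lemma vanishes on many hyperplanes. However, Ball's inequality for the new frame controls it on average.

\begin{corollary}\label{weight}
We have $\Lambda\defeq-\frac1n\sum_Id_I\,\E\log\inp X{w_I}^2\leq\frac{3D}n+C$.
\end{corollary}

\begin{proof}
Let $R>0$ be independent of $X$, with $nR^2$ having density $\chi_n$. Then $D(RX\|\mu)=D$ and $\E\log R^2\leq0$. Since $\abs y^{-2/3}$ is $\mu$-integrable, \eqref{Gibbs} gives
\[
-\E\log\inp X{w_I}^2\leq-\E\log\inp{RX}{w_I}^2\leq3D(\inp{RX}{w_I}\|\mu)+C .
\]
Multiply by $d_I/n$, sum, and apply Theorem \ref{Ball} to the frame $(w_I,d_I)$.
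\end{proof}

\subsection{Thickening the sphere}
We combine Barthe's transport map \cite{Barthe} with a thickening along normal rays, like the one used by Nazarov \cite{Nazarov} to bound Gaussian perimeters.

\begin{proposition}\label{fine}
For $s=1/n$, we have
\[
h_S(X\mid W)-\sum_jc_jh(X_j\mid W_j)\leq\frac12\log n+\frac{\Sigma+3D}n+C .
\]
\end{proposition}

\begin{proof}
Given $W_j=w$, the variable $X_j$ has a continuous positive density on $(-\sqrt n,\sqrt n)$. Let $T_j(\cdot,w)$ be the increasing $C^1$ diffeomorphism onto $\R$ that carries this law to $\mu$. Put
\[
V_j\defeq T_j(X_j,W_j),\qquad a_j\defeq\partial_1T_j(X_j,W_j).
\]
Then $V_j$ is standard Gaussian and independent of $W_j$. By a change of variables,
\begin{equation}\label{log a}
\E\log a_j=\tfrac12\log(2\pi e)-h(X_j\mid W_j).
\end{equation}

Fix the value of $W$, and set $F(x)\defeq\sum_jc_jT_j(x_j,W_j)u_j$. Consider the map
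\[
(x,t)\longmapsto F(x)+\frac{tx}{\sqrt n},
\]
where $0<t<1$ and $x\in S_n$ is not one of the points $\pm\sqrt n\,u_j$. This map is injective. Indeed, if $x\neq x'$, then $\inp{F(x)-F(x')}{x-x'}>0$ because the $T_j$ are strictly increasing, while
\[
\inp{tx-t'x'}{x-x'}=(t+t')(n-\inp x{x'})\geq0 .
\]
So equal images force $x=x'$, and then $t=t'$. The derivative of the map in $t$ is the unit normal $x/\sqrt n$. Its Jacobian at $(X,t)$ is therefore
\[
\det\nolimits_{X^\perp}\big(A+tn^{-1/2}\,\mathrm{Id}\big)\geq\det\nolimits_{X^\perp}A,\qquad\text{where }A=\sum_jc_ja_j\,u_j\otimes u_j .
\]

Let $U$ be uniform on $(0,1)$ and independent of $(X,Z)$, and put $Y\defeq F(X)+UX/\sqrt n$. Changing variables conditionally on $W$ and using Lemma \ref{normals}, we obtain
\begin{equation}\label{Y lower}
h(Y\mid W)\geq h_S(X\mid W)+\Big(1-\frac1n\Big)\sum_jc_j\E\log a_j-\Lambda .
\end{equation}

Next we bound the second moment of $Y$. The frame identity and the Cauchy--Schwarz inequality give $\abs{F(X)}^2\leq\sum_jc_jV_j^2$, so $\E\abs{F(X)}^2\leq n$. Since $\E[V_jW_j]=0$,
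\[
\E\inp{F(X)}X=\sum_jc_j\E[V_j(X_j-W_j)]\leq n\sqrt s=\sqrt n .
\]
This is the reason for choosing $s=1/n$. It follows that $\E\abs Y^2\leq n+\frac43$. By \eqref{max entropy}, we get $h(Y\mid W)\leq\frac n2\log(2\pi e)+\frac23$. Together with \eqref{log a} and \eqref{Y lower}, this gives
\[
h_S(X\mid W)-\sum_jc_jh(X_j\mid W_j)\leq-\frac1n\sum_jc_jh(X_j\mid W_j)+\Lambda+C .
\]

Finally, \eqref{max entropy} shows that $h(W_j)-h(X_j)\leq D_j+s/2$. So \eqref{information} yields $-h(X_j\mid W_j)\leq D_j+\frac12\log n$. Corollary \ref{weight} completes the proof.
\end{proof}

\subsection{The deficit caused by a thin shell}
Put $\zeta_j\defeq\E[Z_j\mid W_j]$, which depends on $s$. We first need a one-dimensional estimate.

\begin{lemma}\label{score}
For each $j$, we have $\int_{1/n}^1\E[W_j^2\zeta_j^2]\,\frac{ds}s\leq C+CD_j\log n$.
\end{lemma}

\begin{proof}
Let $\lambda_s$ be the centered Gaussian law of variance $1+s$. Adding independent noise does not increase relative entropy, so $D(W_j\|\lambda_s)\leq D_j$. Put $\eta\defeq\zeta_j-\frac{\sqrt s}{1+s}W_j$. From \eqref{de Bruijn} and $\E[\zeta_jW_j]=\sqrt s$, we compute
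\[
2s\frac d{ds}D(W_j\|\lambda_s)=\frac{2s}{1+s}-\frac{s\,\E W_j^2}{(1+s)^2}-\E\zeta_j^2=-\E\eta^2 .
\]
Consequently,
\begin{equation}\label{eta}
\int_0^1\E\eta^2\,\frac{ds}s\leq2D_j .
\end{equation}

Let $K\defeq\log n$ and $s\leq1$. Using $\zeta_j^2\leq\E[Z_j^2\mid W_j]$ on the event $W_j^2>K$, we get
\begin{equation}\label{three terms}
\E[W_j^2\zeta_j^2]\leq2K\,\E\eta^2+2s\,\E\big[W_j^4\one_{W_j^2\leq K}\big]+\E\big[W_j^2Z_j^2\one_{W_j^2>K}\big].
\end{equation}
For the second term, apply \eqref{Gibbs positive} to $W_j$ and $\lambda_s$ with the function $w^4\one_{w^2\leq K}/(8K)$. This function is at most $w^2/8$, so
\[
\E\big[W_j^4\one_{W_j^2\leq K}\big]\leq8KD_j+C.
\]
The third term equals $8\,\E\psi(X_j)$, where
\[
\psi(y)\defeq\tfrac18\E\big[(y+\sqrt sZ_j)^2Z_j^2\one_{(y+\sqrt sZ_j)^2>K}\big].
\]
We have both $\psi(y)\leq(y^2+3)/8$ and $\psi(y)\leq C(1+y^4)/K$. Thus $\int\psi e^\psi d\mu\leq C/K$, and \eqref{Gibbs positive} bounds the third term by $8D_j+C/K$. Now integrate \eqref{three terms} against $ds/s$ over $[1/n,1]$ and use \eqref{eta}.
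\end{proof}

\begin{proposition}\label{coarse}
We have $\Delta(1/n)\geq\frac12\log n-C-C\frac{\log n}n\,\Sigma$.
\end{proposition}

\begin{proof}
Let $0<s\leq1$ and $\hat Z\defeq\E[Z\mid W]$. Since $\zeta_j=\E[\hat Z_j\mid W_j]$, identity \eqref{de Bruijn} gives
\[
-2s\Delta'(s)=\E\abs{\hat Z}^2-\sum_jc_j\E\zeta_j^2=\sum_jc_j\E(\hat Z_j-\zeta_j)^2 .
\]
Hence every square-integrable vector $\xi$ that is a function of $W$ satisfies
\begin{equation}\label{test}
-2s\Delta'(s)\geq2\E\inp Z\xi-\E\abs\xi^2-2\sum_jc_j\E[\zeta_j\xi_j].
\end{equation}
We choose $\xi\defeq QW/n$, where
\[
Q\defeq\frac{\abs W^2-n-ns}{2\sqrt s}=\inp XZ+\frac{\sqrt s}2(\abs Z^2-n).
\]
The second expression uses $\abs X^2=n$. Computing Gaussian moments conditionally on $X$, we find
\[
\E[Q\inp ZW]=n(1+s),\qquad\E Q^2=n(1+\tfrac s2),\qquad\E Q^3=n\sqrt s\,(3+s).
\]
Since $\abs W^2=n(1+s)+2\sqrt s\,Q$, it follows that
\[
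\E\inp Z\xi=1+s,\qquad\E\abs\xi^2=(1+s)(1+\tfrac s2)+\frac{2s(3+s)}n\leq1+Cs .
\]

For the last term in \eqref{test}, note that
\[
\E[Q\mid X,Z_j]=X_jZ_j+\tfrac{\sqrt s}2(Z_j^2-1)=W_jZ_j-\tfrac{\sqrt s}2(Z_j^2+1).
\]
Because $\E\zeta_j^4\leq3$, H\"older's inequality gives
\begin{align*}
n\,\E[\zeta_j\xi_j]&=\E[W_j^2\zeta_j^2]-\tfrac{\sqrt s}2\E[\zeta_jW_j(Z_j^2+1)]\\
&\leq\E[W_j^2\zeta_j^2]+C\sqrt s\,(\E W_j^2)^{1/2}.
\end{align*}
As $\sum_jc_j\E W_j^2\leq2n$, inequality \eqref{test} becomes
\[
-2s\Delta'(s)\geq1-C\sqrt s-\frac2n\sum_jc_j\E[W_j^2\zeta_j^2].
\]
Integrate against $ds/(2s)$ over $[1/n,1]$, and use $\Delta(1)\geq0$ and Lemma \ref{score}.
\end{proof}

\section{Generalizing Ball's inequality to the sphere}\label{conclusion}

\subsection{Exponents that tend to one}

\begin{proof}[Proof of Theorem \ref{frames}\ref{free} and \ref{root}]
By \eqref{splitting} and Proposition \ref{fine}, every frame and every regular $X$ satisfy
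\begin{equation}\label{combined}
\Big(1-\frac1n\Big)\Sigma\leq\Big(1+\frac3n\Big)D+\frac12\log n-\Delta(1/n)+C .
\end{equation}
Since $\Delta(1/n)\geq0$, Lemma \ref{duality} gives $B_n(\frac{n+3}{n-1})\leq C\sqrt n$. The other assertion in \ref{root} follows from Theorem \ref{blocks} with $k=1$.

Inserting Proposition \ref{coarse} into \eqref{combined} instead, we get
\[
\Big(1-C\frac{\log n}n\Big)\Sigma\leq\Big(1+\frac3n\Big)D+C .
\]
Lemma \ref{duality} now gives \ref{free} for every $n$ for which the coefficient on the left is at least $\frac12$. The finitely many remaining dimensions are covered by \ref{root}, after enlarging $C$.
\end{proof}

\subsection{What happens if the exponent is fixed?}
Part \ref{free} provides uniform integrability, which reduces \ref{limit} to the case of bounded densities. For these we use the spherical heat flow of \cite{CLL,BCM}, with a weight inserted in the marginal entropies.

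\begin{lemma}\label{bounded}
Fix $M\geq1$. If $X$ is regular and its density with respect to $\sg_n$ is at most $M$, then $\Sigma\leq D+o(1)$ as $n\to\infty$, uniformly in $X$ and in the frame.
\end{lemma}

\begin{proof}
All integrals below are with respect to $\sg_n$. Let $\nabla$ and $L$ be the gradient and the Laplacian of $S_n$. Let $\rho$ be the density of $X$, and put $\rho_t\defeq e^{tL}\rho$. Let $\rho_{j,t}$ be the conditional expectation of $\rho_t$ given $x_j$. It is the average of $\rho_t$ over the rotations fixing $u_j$, so it also solves the heat equation. Put
\[
\omega_j\defeq\abs{\nabla x_j}^2=1-\frac{x_j^2}n,\qquad\text{so that}\quad L\omega_j=\frac2n(x_j^2-1)\geq-\frac2n .
\]

The field $\nabla x_j$ is invariant under the same rotations. So $\inp{\nabla\rho_{j,t}}{\nabla x_j}$ is the conditional expectation of $\inp{\nabla\rho_t}{u_j}$ given $x_j$. Its square is $\omega_j\abs{\nabla\rho_{j,t}}^2$, since the two gradients are parallel. The conditional Cauchy--Schwarz inequality and the frame identity therefore give
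\begin{equation}\label{Fisher}
\sum_jc_j\int\omega_j\frac{\abs{\nabla\rho_{j,t}}^2}{\rho_{j,t}}\leq\int\frac{\abs{\nabla\rho_t}^2}{\rho_t}.
\end{equation}
The integral of the right side over $t>0$ equals $D$.

Let $\Phi(y)\defeq y\log y-y+1\geq0$. Integration by parts gives
\[
-\frac d{dt}\int\omega_j\Phi(\rho_{j,t})=\int\omega_j\frac{\abs{\nabla\rho_{j,t}}^2}{\rho_{j,t}}-\int(L\omega_j)\Phi(\rho_{j,t}).
\]
For $n\geq4$ the Ricci curvature of $S_n$ is at least $\frac12$. So the Bakry--\'Emery theorem \cite{BGL} gives $\int\Phi(\rho_{j,t})\leq e^{-t}\int\Phi(\rho_{j,0})$. Integrating in $t$ and using \eqref{Fisher}, we obtain
\[
\sum_jc_j\int\Big(1-\frac{x_j^2+2}n\Big)\Phi(\rho_{j,0})\leq D .
\]

Put $\Sigma'\defeq\sum_jc_j\int\Phi(\rho_{j,0})$ and $C_M\defeq\max_{[0,M]}\Phi$. Splitting at $x_j^2=\sqrt n$ and using $\int x_j^4\leq3$, we find that
\[
\Big(1-\frac3{\sqrt n}\Big)\Sigma'\leq D+\frac{3C_M}{\sqrt n}.
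\]
Since $D\leq\log M$, this gives $\Sigma'\leq D+o(1)$.

It remains to change the reference measure. Let $\nu_n$ be the one-dimensional marginal of $\sg_n$, and put $\ell\defeq\log(d\nu_n/d\mu)$. Then $\Sigma=\Sigma'+\sum_jc_j\E\ell(X_j)$. For $y^2<n$,
\[
\ell(y)=\alpha_n+\frac{n-3}2\log\Big(1-\frac{y^2}n\Big)+\frac{y^2}2\leq\alpha_n+\frac{3y^2}{2n}-\frac{(n-3)y^4}{4n^2},
\]
where $\alpha_n\defeq\log\big(\sqrt{2/n}\,\Gamma(\frac n2)/\Gamma(\frac{n-1}2)\big)=-\frac3{4n}+O(n^{-2})$. Hence
\[
\Sigma-\Sigma'\leq\frac34-\frac{n-3}{4n}\cdot\frac1n\sum_jc_j\E X_j^4+o(1).
\]
Mix the laws of the $X_j$ with the weights $c_j/n$. By convexity, the relative entropy of this mixture with respect to $\nu_n$ is at most $\Sigma'/n=o(1)$. By Pinsker's inequality and Poincar\'e's limit, the mixture converges weakly to $\mu$ along any sequence of admissible frames and points. Its fourth moment is thus at least $3-o(1)$, and so $\Sigma\leq\Sigma'+o(1)$.
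\end{proof}

\begin{proof}[Proof of Theorem \ref{frames}\ref{limit}]
Fix $1<\theta<p$. Take bounded continuous $f_j$ with positive infimum and $\norm{f_j}_{L^p(\mu)}=1$, and put $G\defeq\prod_jf_j(x_j)^{c_j}$. Apply \ref{free} to the functions $f_j^\theta$ with the exponent $p/\theta$. For large $n$ this gives $\int G^\theta d\sg_n\leq C$. So for each $M\geq1$,
\[
\int_{S_n}G\,d\sg_n\leq z+CM^{1-\theta},\qquad\text{where }z\defeq\int_{S_n}\min\{G,M\}\,d\sg_n .
\]
If $z>1$, let $X$ have the density $\min\{G,M\}/z$, which is at most $M$. By \eqref{log G} and Lemma \ref{bounded},
\[
\log z\leq\E\log G(X)-D\leq\Sigma-D\leq o(1).
\]
Therefore $\limsup_nB_n(p)\leq1+CM^{1-\theta}$. Let $M\to\infty$ and recall that $B_n(p)\geq1$.
\end{proof}

\subsection{Application to hyperfinite-dimensional spheres}
We use the nonstandard setting of \cite{Alam}, in which $L\sg_N$ denotes the Loeb measure of $\sg_N$. It is shown there that the extension of a standard $L^p(\mu)$ function of finitely many coordinates is $S$-integrable when $p>1$. We can now treat internal products that involve all directions.

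\begin{corollary}
Let $N$ be an infinite hypernatural number and let $p>1$ be standard. Let $(u_j,c_j)$ be an internal frame in ${^*}\R^N$, and let $(F_j)$ be an internal family of nonnegative functions in ${^*}L^p(\R,\mu)$. If $b\defeq\prod_j\norm{F_j}_{L^p(\mu)}^{c_j}$ is finite, then $G\defeq\prod_jF_j(x_j)^{c_j}$ is $S$-integrable on $S_N$, and
\[
\int_{S_N}\mathbf{st}(G)\,dL\sg_N\leq\mathbf{st}(b).
\]
\end{corollary}

\begin{proof}
Take a standard $\theta\in(1,p)$. By transfer of Theorem \ref{frames}\ref{free}, the internal integral of $G^\theta$ is at most $Cb^\theta$. So the internal integral of $G$ over $\{G>M\}$ is infinitesimal for every infinite $M$, which means that $G$ is $S$-integrable. The Loeb integral of $\mathbf{st}(G)$ is then the standard part of the internal integral of $G$. The latter is at most $B_N(p)b$, and $B_N(p)\approx1$ by Theorem \ref{frames}\ref{limit}.
\end{proof}

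\appendix
\section{A gas with fixed total energy}\label{appendix}

Consider $m\geq2$ particles with velocities $v_1,\dots,v_m\in\R^3$, in units for which conservation of energy reads $\sum_i\abs{v_i}^2=3m$. At equilibrium the joint law of the velocities is $\sg_{3m}$, and the Maxwell--Boltzmann law is $\mu$. Poincar\'e's limit describes a fixed number of the particles. Theorem \ref{blocks} with $k=3$ concerns all of them at once. For any Borel sets $A_i\subseteq\R^3$, it gives
\[
\sg_{3m}\{v_i\in A_i\text{ for all }i\}\leq\sqrt e\,\prod_{i=1}^m\mu(A_i)^{1-1/m}.
\]
Away from equilibrium, let $X=(v_1,\dots,v_m)$ be any random point of $S_{3m}$ whose velocities are identically distributed. The second half of the proof of Lemma \ref{duality} applies to blocks as well, and gives
\[
D(v_1\|\mu)\leq\frac{D(X\|\sg_{3m})+\frac12}{m-1}.
\]
For a gas without the energy constraint, with Gaussian reference measure, the corresponding bound is the total relative entropy divided by $m$. Fixing the energy thus changes the bound only by one particle in the denominator and by $\frac12$ in the numerator.

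\begin{thebibliography}{99}

\bibitem{Alam} I. Alam, \emph{Limiting probability measures}, J. Log. Anal. \textbf{12} (2020); arXiv:1901.10507.

\bibitem{BS} J.-G. Bak and Y.-S. Shim, \emph{Endpoint inequalities for spherical multilinear convolutions}, J. Funct. Anal. \textbf{157} (1998), 534--553.

\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and geometry of Markov diffusion operators}, Springer, 2014.

\bibitem{Ball} K. Ball, \emph{Volumes of sections of cubes and related problems}, Lecture Notes in Math., vol. 1376, Springer, 1989, pp. 251--260.

\bibitem{Barthe} F. Barthe, \emph{On a reverse form of the Brascamp--Lieb inequality}, Invent. Math. \textbf{134} (1998), 335--361.

\bibitem{BCLM} F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey, \emph{Correlation and Brascamp--Lieb inequalities for Markov semigroups}, Int. Math. Res. Not. (2011), 2177--2216; arXiv:0907.2858.

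\bibitem{BCM} F. Barthe, D. Cordero-Erausquin, and B. Maurey, \emph{Entropy of spherical marginals and related inequalities}, J. Math. Pures Appl. \textbf{86} (2006), 89--99.

\bibitem{Beckner} W. Beckner, \emph{Inequalities in Fourier analysis}, Ann. of Math. \textbf{102} (1975), 159--182.

\bibitem{BBBCF} J. Bennett, N. Bez, S. Buschenhenke, M. G. Cowling, and T. C. Flock, \emph{On the nonlinear Brascamp--Lieb inequality}, Duke Math. J. \textbf{169} (2020), 3291--3338.

\bibitem{BL} H. J. Brascamp and E. H. Lieb, \emph{Best constants in Young's inequality, its converse, and its generalization to more than three functions}, Adv. Math. \textbf{20} (1976), 151--173.

\bibitem{CCLLV} E. A. Carlen, M. C. Carvalho, J. Le Roux, M. Loss, and C. Villani, \emph{Entropy and chaos in the Kac model}, Kinet. Relat. Models \textbf{3} (2010), 85--122; arXiv:0808.3192.

\bibitem{CC} E. A. Carlen and D. Cordero-Erausquin, \emph{Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities}, Geom. Funct. Anal. \textbf{19} (2009), 373--405; arXiv:0710.0870.

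\bibitem{CLL} E. A. Carlen, E. H. Lieb, and M. Loss, \emph{A sharp analog of Young's inequality on $S^N$ and related entropy inequalities}, J. Geom. Anal. \textbf{14} (2004), 487--520; arXiv:math/0408030.

\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of information theory}, 2nd ed., Wiley, 2006.

\bibitem{DF} P. Diaconis and D. Freedman, \emph{A dozen de Finetti-style results in search of a theory}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{23} (1987), 397--423.

\bibitem{Einav} A. Einav, \emph{On the subadditivity of the entropy on the sphere}, J. Geom. Anal. \textbf{26} (2016); arXiv:1404.1434.

\bibitem{Nazarov} F. Nazarov, \emph{On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure}, Lecture Notes in Math., vol. 1807, Springer, 2003, pp. 169--187.

\bibitem{Oberlin} D. M. Oberlin, \emph{Multilinear convolutions defined by measures on spheres}, Trans. Amer. Math. Soc. \textbf{310} (1988), 821--835.

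\bibitem{SS} S. Shrivastava and K. Shuin, \emph{$L^p$ estimates for multilinear convolution operators defined with spherical measure}, arXiv:2006.03754.

\end{thebibliography}

\end{document}
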